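# How Far Directed Hypergraphs Can Be Sparsified, from Constant to Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Oko, Sakaue, and Tanigawa showed that every directed hypergraph on $n$ vertices has an $\varepsilon$-spectral sparsifier with $\tilde O(n^2/\varepsilon^2)$ hyperarcs, and they gave a lower bound of $\Omega(n^2/\varepsilon)$ for $\varepsilon=\Omega(1/n)$. We determine when the exponent $2$ of $1/\varepsilon$ can be improved. For $\varepsilon=n^{-\omega(1)}$, the worst-case size is $\varepsilon^{-2+o(1)}$ if and only if $\varepsilon=2^{-o(n)}$. The size is nevertheless $o(1/\varepsilon^2)$ once $\log(1/\varepsilon)\ge Cn^{1/3}\log^{4/3}n$. For $\varepsilon=2^{-\alpha n}$ with fixed $\alpha\ge0.9$, we find the exact exponential growth rate, which reaches that of the trivial bound $3^n$ precisely at $\varepsilon=432^{-n/6}$.

For larger errors, no data structure is much smaller than a sparsifier. For $n^{-0.49}\le\varepsilon\le2^{-7}$ and every rank $3\le r\le n$, approximating all cuts requires $\Omega(n^2r\log(en/r)/\varepsilon^2)$ bits, which is tight up to an $O(\log n)$ factor. We also prove an undirected analogue and determine the sample complexity of their learning application.

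## 1 Introduction

A directed hypergraph can have exponentially many hyperarcs, yet a few of them suffice to approximate its cuts and its energy. This paper studies how their number, and the space needed to store them, depends on the error.

Let $H=(V,F,z)$ be a directed hypergraph with $n$ vertices. Each *hyperarc* $f\in F$ has a non-empty tail $t(f)\subseteq V$, a non-empty head $h(f)\subseteq V$, and a weight $z_f\ge0$. The tail and the head may overlap. The *rank* is $\max_f(|t(f)|+|h(f)|)$. The *energy* of $x\in\mathbb R^V$ is
$$Q_H(x)=\sum_{f\in F}z_f\Big(\max_{u\in t(f)}x_u-\min_{v\in h(f)}x_v\Big)_+^2,$$
and the *cut function* is $\kappa_H(X)=Q_H(\mathbf 1_X)$.

A reweighted sub-hypergraph is an *$\varepsilon$-spectral sparsifier* if it preserves every energy within a factor $1\pm\varepsilon$. It is an *$\varepsilon$-cut sparsifier* if it does so for every cut. Let $S(n,\varepsilon)$ be the least $M$ such that every $H$ on $n$ vertices has an $\varepsilon$-spectral sparsifier with at most $M$ hyperarcs. Define $S_{\rm cut}(n,\varepsilon)\le S(n,\varepsilon)$ in the same way.

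Soma and Yoshida [SY19] proved $S=O(n^3\log n/\varepsilon^2)$. Oko, Sakaue, and Tanigawa [OST23] improved this to $O(n^2\log^3(n/\varepsilon)/\varepsilon^2)$ for all $\varepsilon\in(0,1)$. They also proved $S_{\rm cut}=\Omega(n^2/\varepsilon)$ for $\varepsilon=\Omega(1/n)$. Later work reduced the logarithmic factors [KPS24, LZ26], and $S_{\rm cut}=O(n^2\log n/\varepsilon^2)$ is known [KPS24, BCC+26].

All these upper bounds contain the factor $1/\varepsilon^2$ that comes from random sampling. This factor must eventually become wasteful, since Carathéodory's theorem gives $S\le3^n$ and $S_{\rm cut}\le2^n$ with no error. We therefore ask: *for which errors can one beat $1/\varepsilon^2$, either by a sparsifier or by another data structure?*

### 1.1 Main Results and Idea

Logarithms are to base two. Our first result locates the point at which the exponent $2$ stops being optimal.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $\varepsilon=2^{-\alpha n}$ with $1/n\le\alpha\le1$,*
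$$c\,n^2\,\varepsilon^{-2+26/\log(2/\alpha)}\ \le\ S_{\rm cut}(n,\varepsilon)\ \le\ S(n,\varepsilon)\ \le\ C\,n^8\,\varepsilon^{-2+c\sqrt\alpha/\log(2/\alpha)}.$$

For $\alpha>1$ we have $S\le3^n\le\varepsilon^{-1.6}$. Together these bounds give three consequences.

- If $\varepsilon\ge n^{-O(1)}$, the lower bound is $\Omega(n^2/\varepsilon^2)$.
- If $\varepsilon=n^{-\omega(1)}$, then $S=\varepsilon^{-2+o(1)}$ holds if and only if $\varepsilon=2^{-o(n)}$.
- If $\log(1/\varepsilon)\ge C'n^{1/3}\log^{4/3}n$ for a large constant $C'$, then $S=o(1/\varepsilon^2)$.

For sufficiently small errors we obtain the exact growth rate. It is governed by the matrix
$$E=\begin{pmatrix}1&0&1&0\\1&1&0&0\\1&1&1&1\end{pmatrix}.$$
For probability vectors $\mu$ on its rows and $\nu$ on its columns, let $\sigma_1,\sigma_2,\dots$ be the singular values of $\operatorname{diag}(\sqrt\mu)\,E\operatorname{diag}(\sqrt\nu)$. Define
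$$G(p)=\log\max_{\mu,\nu}\sum_{i:\,\sigma_i>0}\sigma_i^p,\qquad \varphi(\alpha)=\inf_{p\ge0}\big(p\alpha+G(p)\big).$$

**Theorem 1.2.** *Fix $\alpha>0$ and let $n\to\infty$.*

1. *We have $S(n,2^{-\alpha n})\ge2^{(\varphi(\alpha)-o(1))n}$.*
2. *If $\alpha\ge0.9$, then $S(n,2^{-\alpha n})=2^{(\varphi(\alpha)\pm o(1))n}$.*
3. *We have $S(n,2^{-\alpha n})=3^{n-o(n)}$ if and only if $\alpha\ge\frac16\log432\approx1.459$.*

*The same statements hold for $S_{\rm cut}$ if the last row of $E$ is deleted and $0.9$, $3^{n-o(n)}$, $\frac16\log432$ are replaced by $0.61$, $2^{n-o(n)}$, $\frac14\log12$.*

The construction behind the lower bound in Theorem 1.1 also applies to arbitrary data structures. A function $\psi\colon2^V\to\mathbb R$ *$\varepsilon$-approximates* $H$ if $|\psi(X)-\kappa_H(X)|\le\varepsilon\kappa_H(X)$ for all $X$. An *$\varepsilon$-cut sketch* encodes $H$ by a bit string from which such a function is decoded with probability at least $2/3$. The encoder and the decoder may share randomness.

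**Theorem 1.3.** *Fix $K>0$ and let $n$ be sufficiently large. Let $3\le r\le n$ and $n^{-K}\le\varepsilon\le2^{-7}$. Put $M_r=(en/r)^r$ and $m=\min\{n^2/\varepsilon^2,M_r\}$. Every $\varepsilon$-cut sketch for unweighted directed hypergraphs of rank at most $r$ needs $\Omega(m\log(2M_r/m))$ bits. If $r>2K+2$, this is*
$$\Omega\Big(\frac{n^2r}{\varepsilon^2}\log\frac{en}{r}\Big).$$
*The implied constants depend only on $K$.*

The choice $K=0.49$ covers every $r\ge3$. A hyperarc and its rounded weight take $O(r\log(en/r))$ bits here. Hence the known cut sparsifiers match the displayed bound up to an $O(\log n)$ factor.

**Table 1.** Lower bounds for directed hypergraphs.

| Source | Representation | Bound | Setting |
|---|---|---|---|
| [OST23] | sparsifier | $\Omega(n^2/\varepsilon)$ hyperarcs | $\varepsilon=\Omega(1/n)$ |
| [KK24] | any | $\Omega(n^2/\varepsilon)$ bits | $\varepsilon=\Omega(1/n)$ |
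| [KK24] | sparsifier | $\Omega(n^3)$ bits | unbounded rank |
| [KPS24] | any | $n^{3-o(1)}$ bits | unbounded rank, some $\varepsilon=n^{-o(1)}$ |
| Theorem 1.1 | sparsifier | $\Omega(n^2\varepsilon^{-2+o(1)})$ hyperarcs | $\varepsilon=2^{-o(n)}$ |
| Theorem 1.3 | any | $\Omega(n^2r\log(en/r)/\varepsilon^2)$ bits | $3\le r\le n$, $n^{-0.49}\le\varepsilon\le2^{-7}$ |

The common idea is that the sampling rate $1/\varepsilon^2$ is optimal only while hyperarcs can supply about $1/\varepsilon^2$ nearly orthogonal functions. Our lower bounds build such functions from parities. Our upper bounds show that, at high precision, most of every query lies in a small subspace, on which we can avoid error altogether.

The theorems leave a gap when $\varepsilon$ is superpolynomially small and $\alpha<0.9$. In that range we do not determine the exact saving over $1/\varepsilon^2$.

### 1.2 Additional Results

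**Learning of submodular functions.** Sparsifiers are used in [OST23] to learn nonnegative hypernetwork-type functions agnostically from $\tilde O(n^3/\varepsilon^4+\varepsilon^{-2}\log(1/\delta))$ samples. Section 7 uses standard tools to show that the optimal number is $\Theta((n+\log(1/\delta))/\varepsilon^2)$ for small $\varepsilon$ and $\delta$.

**Undirected hypergraphs.** Section 8 shows that cut sketches of undirected hypergraphs need $\Omega(nr\log(en/r)/\varepsilon^2)$ bits for $2\le r\le n$ and $n^{-0.49}\le\varepsilon\le2^{-7}$. Earlier bounds include $\Omega(nr)$ for constant error and $r=n^{O(1/\log\log n)}$ [KKTY21], and $\Omega(n\log n/\varepsilon^2)$ for graphs with $\varepsilon=\omega(n^{-1/4})$ [CKST19].

### 1.3 Related Work

The closest precursor of Theorem 1.3 is the lower bound for itemset frequency sketches of Liberty et al. [LMTU16], from which we take the division of a set into an index and a payload. Chierichetti et al. [CGK+26] deduced from it an $\Omega(n^2/\varepsilon^2)$-bit bound for coverage functions when $\varepsilon>n^{-1/2}$. With one coverage function per head, these works essentially give the case $r=\Theta(n)$ of Theorem 1.3. Their hard sets have linear size and their error is at least inverse polynomial. Our construction removes both restrictions. It also uses Hadamard queries, as in Dwork and Yekhanin [DY08], and an adaptively chosen cut, as in Andoni et al. [ACK+16].

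Sparsification by repeated discrepancy minimization is a standard method [MWW93, RR20]. The general bound of [MWW93] for VC dimension $\Theta(n)$ lowers the exponent by only $O(1/n)$, which gives no asymptotic gain for $\varepsilon\ge2^{-n}$. Our Lemma 5.2 combines the universe-shrinking argument of Babai, Frankl, and Simon [BFS86] with polynomial approximation. Diakonikolas, Kane, and Ren [DKR25] used a similar combination to learn disjunctions in time $2^{\tilde O(n^{1/3})}$.

The number $2^{G(1)}$ is the factorization norm $\gamma_2(E)$. Matoušek, Nikolov, and Talwar [MNT20] related this norm to hereditary discrepancy and used its multiplicativity to analyze Boolean subcubes. Section 6 extends that approach to the exponents $p<1$.

## 2 Preliminaries

We use the following partial coloring theorem. It follows from the algorithmic version by letting the rounding tolerance tend to zero.

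**Proposition 2.1** ([LM15])**.** *Let $v_1,\dots,v_k\in\mathbb R^m$ and $c_1,\dots,c_k\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then there is $y\in[-1,1]^m$, with at least $m/2$ entries in $\{-1,1\}$, such that $|\langle y,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.*

**Proposition 2.2** ([BCWZ99])**.** *There is a constant $C_1$ such that, for $\Delta,\lambda\ge1$, the NOR of at most $\Delta$ bits is approximated pointwise within $2^{-\lambda}$ by a real polynomial of degree at most $C_1\sqrt{\Delta\lambda}$.*

The next observation turns bounds on bits into bounds on hyperarcs.

**Lemma 2.3.** *Let $\varepsilon\ge2^{-O(n)}$. A directed hypergraph with at most $M$ hyperarcs and total weight $2^{O(n)}$ can be described by $O(nM)$ bits after its weights are decreased by at most $\varepsilon$ in total.*

*Proof.* There are at most $4^n$ hyperarcs. Round each weight down to a multiple of $\varepsilon4^{-n}$. A hyperarc and its weight now take $O(n)$ bits. ∎

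## 3 Technical Overview

For the lower bounds, we attach $d$ hyperarcs to each of $\Theta(n^2)$ vertex pairs. Each tail encodes an index and a string of payload bits. If the index occupies $k$ vertices of the tail, then $2^{k+2}$ cuts reveal any signed sum, over the pairs with a common head, of one Fourier coefficient of one payload bit. A typical coefficient has size $\sqrt d$, while the error per pair is $O(2^k\varepsilon d)$. We can therefore take $d$ of order $4^{-k}/\varepsilon^2$. When $\varepsilon=2^{-o(n)}$, the index fits in $k=o(\log(1/\varepsilon))$ vertices.

For the upper bounds, we repeatedly delete a constant fraction of the hyperarcs. Partial coloring lets us do this while preserving a subspace of queries exactly, so the error depends only on the distance from a query to that subspace. Section 5 constructs a suitable subspace by partitioning the hyperarcs. Section 6 constructs one from the singular vectors of $E^{\otimes n}$, and a volume argument with the same singular values gives the matching lower bound.

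## 4 Lower Bounds on Sketching and Sparsification

### 4.1 Construction

Let $N=\lfloor n/3\rfloor$. Take disjoint vertex sets $U_0$ and $W$ of size $N$. Take further disjoint *blocks* $U_1,\dots,U_s$, where $U_i$ is a copy of $\mathbb F_2^{b_i}$, $b_i\ge1$, and $\sum_i2^{b_i}\le N$. Put $\Lambda=\sum_ib_i$. A string $u=(u_1,\dots,u_s)\in\mathbb F_2^\Lambda$ specifies a set $T(u)$ with one vertex in each block.

Fix an integer $0\le\ell<\Lambda$. The first $\ell$ coordinates of a string form its *index*, and the other $D=\Lambda-\ell$ form its *payload*. Let $k$ be the number of blocks that contain an index coordinate. Put $d=2^\ell$ and $q=N^2Dd$.

Consider $Y\in\{\pm1\}^q$ with coordinates $(a,w,\beta,j)\in U_0\times W\times[D]\times\mathbb F_2^\ell$. For each triple $(a,w,j)$, the hypergraph $H_Y$ has the unit-weight hyperarc
$$\big(\{a\}\cup T(j,y),\ \{w\}\big),\qquad\text{where }(-1)^{y_\beta}=Y_{a,w,\beta,j}\ \text{ for }\beta\in[D].$$
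It has $N^2d$ distinct hyperarcs and rank $s+2$. Define an orthogonal map $\Psi$ on $\mathbb R^q$ by
$$(\Psi Y)_{a,w,\beta,\xi}=d^{-1/2}\sum_{j\in\mathbb F_2^\ell}(-1)^{\xi\cdot j}\,Y_{a,w,\beta,j}\qquad(\xi\in\mathbb F_2^\ell).$$
We will choose the parameters so that
$$\varepsilon\le2^{-k-7}d^{-1/2}.\tag{1}$$

**Lemma 4.1.** *Assume (1). If one function $\varepsilon$-approximates both $H_Y$ and $H_{Y'}$, then $\|\Psi(Y-Y')\|_1\le q/16$.*

*Proof.* Fix $w,\beta,\xi$ and an arbitrary function $\chi_0\colon U_0\to\{\pm1\}$. Let $I\subseteq[s]$ consist of the blocks that contain an index coordinate or the $\beta$th payload coordinate. Then $|I|\le k+1$. For $u=(j,y)$ we can write
$$(-1)^{\xi\cdot j+y_\beta}=\prod_{i\in I}\chi_i(u_i)$$
with functions $\chi_i\colon U_i\to\{\pm1\}$. For $\tau\in\{\pm1\}^{I\cup\{0\}}$, let
$$X_\tau=(W\setminus\{w\})\cup\bigcup_{i\in I\cup\{0\}}\{v\in U_i:\chi_i(v)\ne\tau_i\}.$$

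Only the $Nd$ hyperarcs with head $\{w\}$ can be cut by $X_\tau$. Such a hyperarc, with tail $\{a\}\cup T(u)$, is uncut for exactly one $\tau$, namely $\tau_0=\chi_0(a)$ and $\tau_i=\chi_i(u_i)$. Since $\sum_\tau\prod_i\tau_i=0$, we obtain
$$-\sum_\tau\Big(\prod_i\tau_i\Big)\kappa_{H_Y}(X_\tau)=\sqrt d\sum_{a\in U_0}\chi_0(a)\,(\Psi Y)_{a,w,\beta,\xi}.\tag{2}$$

The left side has at most $2^{k+2}$ terms. Each changes by at most $2\varepsilon Nd$ when $Y$ is replaced by $Y'$. As $\chi_0$ is arbitrary,
$$\sum_a\big|(\Psi(Y-Y'))_{a,w,\beta,\xi}\big|\le2^{k+3}\varepsilon\sqrt d\,N\le N/16.$$
Summing over the $NDd$ triples $(w,\beta,\xi)$ proves the lemma. ∎

**Lemma 4.2.** *Assume (1). Every $\varepsilon$-cut sketch for the hypergraphs $H_Y$ needs at least $q/8-2$ bits.*

*Proof.* Call $Y$ *good* if $\|\Psi Y\|_4^4\le16q$. For uniform $Y$, each coordinate of $\Psi Y$ has fourth moment at most $3$. Hence at most a $3/16$ fraction of all $Y$ are not good.

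Fix the random bits so that the sketch succeeds on at least a $2/3$ fraction of all $Y$. More than a quarter of all $Y$ are then good and successful. If two of them, $Y$ and $Y'$, have the same encoding, then Lemma 4.1 and Hölder's inequality give
$$\|Y-Y'\|_2^2\le\|\Psi(Y-Y')\|_1^{2/3}\,\|\Psi(Y-Y')\|_4^{4/3}\le(q/16)^{2/3}(4q^{1/4})^{4/3}=q.$$
So they differ in at most $q/4$ coordinates. By Hoeffding's inequality, a Hamming ball of that radius contains at most an $e^{-q/8}$ fraction of the cube. Thus there are at least $e^{q/8}/4$ encodings. ∎

### 4.2 Proof of Theorem 1.3

Let $k_0=\lceil4K\rceil$. Constants in this proof depend on $K$. The choice $\ell=0$ always satisfies (1).

Suppose first that $r\le k_0+3$. Take $s=r-2$ blocks with $b_i=\lfloor\log(N/s)\rfloor$, and take the largest $\ell<\Lambda$ satisfying (1). Since $k\le s=O(1)$, we have $d=\Theta(\min\{\varepsilon^{-2},n^s\})$. Hence $N^2d=\Theta(m)$ and $2^D=\Theta(M_r/m)$. As $D\ge1$, it follows that $q=\Omega(m\log(2M_r/m))$.

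Now suppose that $r\ge k_0+4$. Take $k_0$ blocks with $b=\lfloor\log(N/(2k_0))\rfloor\ge\frac12\log n$ coordinates each. Follow them by
$$s'=\min\{r-2-k_0,\lfloor N/4\rfloor\}\ge2$$
blocks with $b'=\lfloor\log(N/(2s'))\rfloor\ge1$ coordinates each. Take the largest $\ell\le k_0b$ satisfying (1). Since $k\le k_0$ and $2^{k_0b}\ge\varepsilon^{-2}$, we have $d=\Theta(\varepsilon^{-2})$. Also $s'=\Theta(r)$, so $D\ge s'b'=\Omega(\log M_r)$. Again $q=\Omega(m\log(2M_r/m))$.

Lemma 4.2 now gives the first claim. If $r>2K+2$, then $\log(n^2/\varepsilon^2)\le(2K+2)\log n\le(1-\Omega(1))\log M_r$, because $M_r$ increases with the integer $r\le n$. This gives the second claim. ∎

### 4.3 Proof of the Lower Bound in Theorem 1.1

Consider a complete bipartite graph with all arcs directed from one side to the other. Each arc is the only arc of some cut, so $S_{\rm cut}\ge\lfloor n^2/4\rfloor$. This proves the claim for $\alpha>2^{-12}$, where the exponent of $\varepsilon$ is positive.

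Assume $\alpha\le2^{-12}$ and put
$$L=\alpha n,\qquad b=\lfloor\tfrac12\log(1/\alpha)\rfloor,\qquad k_0=\lceil2L/b\rceil,\qquad\ell=\lfloor2(L-k_0-8)\rfloor.$$
Then $b\ge6$ and $b\ge\frac13\log(2/\alpha)$. Therefore
$$2^\ell\ge2^{-19}\varepsilon^{-2+4/b}\ge2^{-19}\varepsilon^{-2+12/\log(2/\alpha)}.$$
It suffices to show $S_{\rm cut}=\Omega(n^22^\ell)$. By the bipartite example, we may assume $\ell\ge0$.

Use $k_0$ blocks with $b$ coordinates, followed by $\lfloor N/4\rfloor$ blocks with one coordinate. These fit, since $k_02^b\le2L\alpha^{-1/2}\le n/32\le N/2$. We have $\ell\le k_0b$, so $k\le k_0$ and $D\ge\lfloor N/4\rfloor$. Condition (1) holds with $2\varepsilon$ in place of $\varepsilon$.

The set $U_0$ cuts every hyperarc of $H_Y$, so an $\varepsilon$-cut sparsifier has total weight at most $2N^2d\le2\cdot4^n$. Round it by Lemma 2.3. Zero cuts stay zero, and all other cuts of $H_Y$ have value at least one. The result is thus a $2\varepsilon$-cut sketch with $O(nS_{\rm cut})$ bits. Lemma 4.2 gives $nS_{\rm cut}=\Omega(n^32^\ell)$. ∎

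## 5 Sparsifiers with Fewer than $1/\varepsilon^2$ Hyperarcs

### 5.1 From Subspaces to Sparsifiers

For disjoint $A,B\subseteq V$, define the *query*
$$g_{A,B}(f)=\mathbf 1[t(f)\cap A\ne\emptyset]\cdot\mathbf 1[h(f)\cap B\ne\emptyset].$$
It is a *cut query* if $B=V\setminus A$. Computing the area of a triangle gives
$$\Big(\max_{u\in t(f)}x_u-\min_{v\in h(f)}x_v\Big)_+^2=2\iint_{b<a}g_{\{x>a\},\{x<b\}}(f)\,da\,db.$$
So a reweighting that preserves $\sum_fz_fg(f)$ within $1\pm\varepsilon$ for every query $g$ is a spectral sparsifier. There are $3^n$ queries and $2^n$ cut queries. Carathéodory's theorem for cones therefore gives $S\le3^n$ and $S_{\rm cut}\le2^n$.

**Lemma 5.1.** *Let $M\ge64$ and $\delta>0$. Suppose that, for every set $F'$ of $m\ge M$ hyperarcs on $V$, there is a subspace $\Phi\subseteq\mathbb R^{F'}$ of dimension at most $m/32$ such that every query, restricted to $F'$, has Euclidean distance at most $\delta\sqrt m$ from $\Phi$. If $M\ge C_2n^5\delta^2/\varepsilon^2$ for a suitable absolute constant $C_2$, then $S(n,\varepsilon)\le2n^2M$. The same holds for cut queries and $S_{\rm cut}$.*

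*Proof.* We first reduce to additive error, using the pair weights of [SY19]. Let $Z_{uv}$ be the total weight of the hyperarcs with $u$ in the tail and $v$ in the head. Assign each $f$ to a pair $(u,v)\in t(f)\times h(f)$ that minimizes $Z_{uv}$. This forms at most $n^2$ groups, and group $(u,v)$ has weight at most $Z_{uv}$.

Suppose that $g=g_{A,B}$ is nonzero at some $f$ in group $(u,v)$. Choose $u'\in t(f)\cap A$ and $v'\in h(f)\cap B$. Then $\sum_{e\in F}z_eg(e)\ge Z_{u'v'}\ge Z_{uv}$. Groups on which $g$ vanishes contribute no error. It is therefore enough to reduce each group to $2M$ hyperarcs with additive error $\varepsilon/n^2$ times its weight.

Scale a group to total weight one, and suppose that its support has size $m_0>2M$. Let $F'$ consist of its $m=\lceil m_0/2\rceil$ lightest hyperarcs. Each has weight at most $2/m_0$. Let $\phi_g$ be the projection of a query $g$ onto $\Phi$. Apply Proposition 2.1 to the following vectors:

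- $(z_f\phi(f))_{f\in F'}$ with threshold $0$, where $\phi$ runs over a basis of $\Phi$ and the constant function $1$;
- $(z_f(g-\phi_g)(f))_{f\in F'}$ with threshold $5\sqrt n$, for every query $g$.

Its hypothesis holds, since $m/32+1+3^ne^{-25n/16}\le m/16$.

After negating the resulting $y$ if necessary, at least $m/4\ge m_0/8$ of its entries equal $-1$. Replace $z_f$ by $(1+y_f)z_f$ on $F'$. The weights stay nonnegative and still sum to one, and the support has size at most $7m_0/8$. Each query changes by at most
$$5\sqrt n\cdot\frac2{m_0}\cdot\delta\sqrt m\le10\delta\sqrt{n/m_0}.$$
Repeat until the support has size at most $2M$. The errors are bounded by a geometric series with sum $O(\delta\sqrt{n/M})$. This is at most $\varepsilon/n^2$ if $C_2$ is large. ∎

### 5.2 A Subspace for Disjointness

**Lemma 5.2.** *Let $T_1,\dots,T_m\subseteq[N]$, let $\Delta,\lambda\ge1$, and put $k=C_1\sqrt{\Delta\lambda}$. There is a subspace $\Phi\subseteq\mathbb R^m$ with*
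$$\dim\Phi\le2\cdot4^{\lambda N/\Delta}\sum_{i\le k}\binom Ni$$
*such that, for every $P\subseteq[N]$, the vector $(\mathbf 1[T_j\cap P=\emptyset])_{j\in[m]}$ has distance at most $2^{-\lambda}\sqrt{(N+2)m}$ from $\Phi$.*

*Proof.* We build a tree whose nodes are pairs $(J,U)$, where $J\subseteq[m]$ and $T_j\subseteq U$ for all $j\in J$. The root is $([m],[N])$.

At a node $(J,U)$, start with $J'=J$. Suppose that some $P\subseteq U$ with $|P|>\Delta$ is disjoint from $T_j$ for more than $4^{-\lambda}|J|$ indices $j\in J'$. Move these indices from $J'$ to a new child with universe $U\setminus P$, and repeat. When no such $P$ remains, call $J'$ the *residue* of the node. Process the children recursively.

The residues partition $[m]$. Every node has fewer than $4^\lambda$ children, and the depth is at most $N/\Delta$. Hence there are at most $2\cdot4^{\lambda N/\Delta}$ nodes. Let $\Phi$ be spanned by the vectors $(\mathbf 1[j\in J',\ R\subseteq T_j])_j$, where $J'$ is a residue and $R\subseteq[N]$ has size at most $k$.

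Fix $P$. We approximate its vector separately on the residue of each node $(J,U)$.

- If $|P\cap U|\le\Delta$, the vector is a NOR of at most $\Delta$ of the bits $\mathbf 1[i\in T_j]$. Proposition 2.2 gives an approximation from $\Phi$ with error at most $2^{-\lambda}$ in each coordinate.
- If $|P\cap U|>\Delta$, use zero. By the stopping rule, the squared error on this residue is at most $4^{-\lambda}|J|$.

The first case contributes at most $4^{-\lambda}m$ to the total squared error. The sets $J$ at any one depth are disjoint, so the second case contributes at most $(N+1)4^{-\lambda}m$. ∎

### 5.3 Proof of the Upper Bound in Theorem 1.1

Put $L=\alpha n$ and $\lambda=c_0L\sqrt\alpha/\log(2/\alpha)$, where $c_0\le1/2$ is a small constant. If $\lambda<1$, then Lemma 5.1 with $\Phi=\{0\}$ and $\delta=1$ gives $S=O(n^7/\varepsilon^2)$, which suffices. Assume $\lambda\ge1$.

Regard a hyperarc $f$ as the subset $t(f)\sqcup h(f)$ of two disjoint copies of $V$. Let $I_{A,B}(f)$ indicate that this subset misses $A\sqcup B$. Then
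$$g_{A,B}=I_{\emptyset,\emptyset}-I_{A,\emptyset}-I_{\emptyset,B}+I_{A,B}.\tag{3}$$

Apply Lemma 5.2 with $N=2n$ and $\Delta=8\lambda/\alpha$. We have $4^{\lambda N/\Delta}=2^{L/2}$. Also $k/N=c_1\alpha/\log(2/\alpha)$, where $c_1=\sqrt2\,C_1c_0$. Thus, for small $c_0$,
$$\log\sum_{i\le k}\binom Ni\le k\log\frac{eN}k\le2c_1\big(\log(e/c_1)+2\big)L\le L/2.$$
Hence $\dim\Phi\le2/\varepsilon$. By (3), the distance condition of Lemma 5.1 holds with $\delta=4\cdot2^{-\lambda}\sqrt{2n+2}$.

Take $M=C_3n^64^{-\lambda}/\varepsilon^2$ for a large constant $C_3$. Since $2\lambda\le L$, we have $M\ge64/\varepsilon$, so the dimension condition also holds. Lemma 5.1 gives
$$S=O(n^84^{-\lambda}/\varepsilon^2)=O\big(n^8\varepsilon^{-2+2c_0\sqrt\alpha/\log(2/\alpha)}\big).\qquad∎$$

## 6 The Exact Rate at Exponentially Small Error

We treat the spectral and cut cases together. In the cut case, $E$ denotes the matrix without its last row, and $S$ denotes $S_{\rm cut}$. Let $\rho\in\{3,2\}$ be the number of rows, which is also the rank of $E$. All singular values $\sigma_i$ are at most one, since the weighted matrix has Frobenius norm at most one.

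Label the rows of $E$ by "in $A$", "in $B$", and "in neither". Label its columns by "in neither", "in $T$ only", "in $T'$ only", and "in both". The rows of $E^{\otimes n}$ are then the pairs $(A,B)$ of the relevant queries, its columns are all pairs $(T,T')$ of vertex sets, and
$$E^{\otimes n}\big((A,B),(T,T')\big)=\mathbf 1[T\cap A=\emptyset]\cdot\mathbf 1[T'\cap B=\emptyset].$$

### 6.1 Upper Bound

**Lemma 6.1.** *For $0\le p\le1$ and $0<\varepsilon<1$, we have $S(n,\varepsilon)=O(n^{9/2}\,2^{nG(p)}\varepsilon^{-p})$, with an absolute constant.*

*Proof.* The case $p=0$ is the bound $S\le\rho^n$. The case $p=1$ follows from the others by continuity. Let $0<p<1$, and let $(\mu,\nu)$ attain $G(p)$.

We first show that all $\rho$ singular values are positive. Mix both $\mu$ and $\nu$ with the uniform distributions, giving the latter weight $\theta$. Multiplying by diagonal contractions does not increase singular values. So the new $i$th singular value is at least $(1-\theta)\sigma_i$, and it is also $\Omega(\theta)$. If some $\sigma_i$ were zero, the objective would gain $\Omega(\theta^p)$ and lose $O(\theta)$, contradicting maximality for small $\theta$.

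In particular, $\mu$ has full support and
$$P=\operatorname{diag}(\sqrt\mu)\,E\operatorname{diag}(\nu)E^\top\operatorname{diag}(\sqrt\mu)$$
is positive definite. Write its orthonormal eigenvectors as $(\sqrt{\mu_x}\,u_i(x))_x$. Expand each column $c$ of $E$ as
$$E(x,c)=\sum_i\sigma_iu_i(x)v_i(c).$$
The objective $\operatorname{tr}P^{p/2}$ is differentiable at $(\mu,\nu)$. Its partial derivatives in $\mu_x$ and $\nu_c$ are $\frac p2\sum_i\sigma_i^pu_i(x)^2$ and $\frac p2\sum_i\sigma_i^pv_i(c)^2$. Their averages under $\mu$ and $\nu$, respectively, both equal $\frac p2\,2^{G(p)}$. Moving towards a point mass cannot increase the objective, so
$$\sum_i\sigma_i^pu_i(x)^2\le2^{G(p)},\qquad\sum_i\sigma_i^pv_i(c)^2\le2^{G(p)}\qquad\text{for all }x,c.\tag{4}$$

Taking products gives an expansion of $E^{\otimes n}$ indexed by $i\in[\rho]^n$. It satisfies (4) with right side $\Gamma=2^{nG(p)}$, and $\sum_i\sigma_i^p=\Gamma$. Call $i$ *large* if $\sigma_i>\varepsilon$. There are at most $R=\Gamma\varepsilon^{-p}$ large indices, and $R\ge1$. The remaining terms sum to $\langle a_x,b_c\rangle$, where
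$$a_x=(\sigma_i^{p/2}u_i(x))_{i\text{ not large}},\qquad b_c=(\sigma_i^{1-p/2}v_i(c))_{i\text{ not large}}.$$
By (4), $\|a_x\|_2\le\sqrt\Gamma$ and $\|b_c\|_2\le\varepsilon^{1-p}\sqrt\Gamma$.

The value $g_x(f)$ of a query is the alternating sum of the entries of row $x$ in the columns $(\emptyset,\emptyset)$, $(t(f),\emptyset)$, $(\emptyset,h(f))$, and $(t(f),h(f))$. Denote this alternating sum by a bar. Then
$$g_x(f)=\sum_{i\text{ large}}\sigma_iu_i(x)\bar v_i(f)+\langle a_x,\bar b_f\rangle,\qquad\|\bar b_f\|_2\le4\varepsilon^{1-p}\sqrt\Gamma.$$

Given $m\ge64R$ hyperarcs, form the matrix with rows $\bar b_f$. Let $\Phi$ be spanned by its top $\lfloor m/64\rfloor$ left singular vectors and by the vectors $\bar v_i$ with $i$ large. Then $\dim\Phi\le m/32$. By the bound on the Frobenius norm, the next singular value is at most $32\varepsilon^{1-p}\sqrt\Gamma$. Every query therefore has distance at most $32\varepsilon R$ from $\Phi$.

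Lemma 5.1 now applies with $M=C_4n^{5/2}R$ and $\delta=32\varepsilon R/\sqrt M$, for a large constant $C_4$. ∎

### 6.2 Lower Bound

**Lemma 6.2.** *Let $2^{-O(n)}\le\varepsilon<1$, and let $\mu,\nu$ be probability vectors on the rows and columns of $E^{\otimes n}$. If $\operatorname{diag}(\sqrt\mu)\,E^{\otimes n}\operatorname{diag}(\sqrt\nu)$ has $R$ singular values that are at least $20\varepsilon$, then $S(n+2,\varepsilon)=\Omega(R/n)$.*

*Proof.* Add two vertices $v^+$ and $v^-$. Identify the column $(T,T')$ with the hyperarc $(T\cup\{v^+\},T'\cup\{v^-\})$. For a row $(A,B)$ and $a_0,b_0\in\{0,1\}$, put
$$a=\max\{a_0,\mathbf 1[T\cap A\ne\emptyset]\},\qquad b=\max\{b_0,\mathbf 1[T'\cap B\ne\emptyset]\}.$$

In the spectral case, extend $\mathbf 1_A-\mathbf 1_B$ by the values $a_0$ at $v^+$ and $-b_0$ at $v^-$. The hyperarc then has energy $(a+b)^2\le4$. In the cut case, extend $\mathbf 1_A$ by the values $a_0$ and $1-b_0$, which gives energy $ab$. Summing with signs $(-1)^{a_0+b_0}$ yields twice the entry of $E^{\otimes n}$ in the first case, and the entry itself in the second. Hence, if $\tilde z$ is an $\varepsilon$-sparsifier of a weight vector $z\ge0$, then
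$$\|E^{\otimes n}(\tilde z-z)\|_\infty\le8\varepsilon\|z\|_1.$$
Also $\|\tilde z\|_1\le2\|z\|_1$, because $\{v^+\}$ cuts every hyperarc.

Let $\|y\|_2\le1$ and $z=\operatorname{diag}(\sqrt\nu)y$, so that $\|z\|_1\le1$. Sparsify the positive and negative parts of $z$ separately, and round both by Lemma 2.3. This describes $E^{\otimes n}z$ within $10\varepsilon$ in every coordinate, using $O(nS(n+2,\varepsilon))$ bits.

The image of the unit ball under the weighted matrix is therefore covered by $2^{O(nS(n+2,\varepsilon))}$ Euclidean balls of radius $10\varepsilon$. That image contains an $R$-dimensional ball of radius $20\varepsilon$. Comparing volumes shows that at least $2^R$ balls are needed. ∎

### 6.3 Proof of Theorem 1.2

**Part 1.** Choose weights $\mu,\nu$ for $E$ and a distribution $\pi$ on the indices with $\sigma_i>0$. Associate with this choice the point
$$(a,e)=\Big(-\sum_i\pi_i\log\sigma_i,\ -\sum_i\pi_i\log\pi_i\Big).$$
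Let $\mathcal K$ be the convex hull of all such points. It contains $(0,0)$.

Singular values multiply under tensor products. Counting index sequences with empirical distribution $\pi+o(1)$ gives $2^{(e-o(1))n}$ singular values of size $2^{-(a+o(1))n}$ for $E^{\otimes n}$ with product weights. The same holds for every point of $\mathcal K$, by dividing the $n$ coordinates in the proportions of a convex combination. Lemma 6.2 thus gives
$$S(n,2^{-\alpha n})\ge2^{(\omega(\alpha)-o(1))n},\qquad\text{where }\omega(\alpha)=\sup\{e:(a,e)\in\mathcal K,\ a<\alpha\}.$$

The function $\omega$ is finite, concave, and nondecreasing on $(0,\infty)$. Let $p\ge0$ be a supergradient at $\alpha$. Then $e\le\omega(\alpha)+p(a-\alpha)$ on $\mathcal K$. Take weights attaining $G(p)$ and $\pi_i\propto\sigma_i^p$. For this point, $e-pa=G(p)$. Hence $\omega(\alpha)\ge p\alpha+G(p)\ge\varphi(\alpha)$.

**Part 2.** By Lemma 6.1, it suffices to show that the infimum defining $\varphi(\alpha)$ can be restricted to $p\le1$. We compute $G(1)$. If $E(x,c)=\langle u_x,v_c\rangle$ with $\|u_x\|_2\le1$ and $\|v_c\|_2\le\gamma$, then $\sum_i\sigma_i\le\gamma$ for all weights. Indeed, the trace norm of a product is at most the product of the Frobenius norms.

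In the spectral case, take the row vectors $(\frac12,\sqrt{3/8},\pm\sqrt{3/8})$ and $(1,0,0)$. Take the column vectors $(1,\pm\sqrt{2/3},0)$ and $(1,0,\pm\sqrt{2/3})$. This gives $\gamma=\sqrt{5/3}$, which is attained by
$$\mu=\tfrac1{15}(4,4,7),\qquad\nu=\tfrac1{12}(5,3,3,1),\qquad\sigma=\Big(\tfrac2{\sqrt{15}}+\tfrac13,\ \tfrac1{\sqrt{15}},\ \tfrac2{\sqrt{15}}-\tfrac13\Big).$$

In the cut case, take the row vectors $(\frac{\sqrt3}2,\pm\frac12)$ and the column vectors $(\frac2{\sqrt3},0)$, $(\frac1{\sqrt3},\pm1)$, and $0$. This gives $\gamma=2/\sqrt3$, which is attained by
$$\mu=\tfrac12(1,1),\qquad\nu=\tfrac16(4,1,1,0),\qquad\sigma=\Big(\tfrac{\sqrt3}2,\ \tfrac1{2\sqrt3}\Big).$$

Let $a^*=-\sum_i(\sigma_i/\gamma)\log\sigma_i$. Then $a^*\approx0.893<0.9$ in the first case and $a^*\approx0.604<0.61$ in the second. Jensen's inequality gives $G(p)\ge G(1)-(p-1)a^*$. For $\alpha\ge a^*$ and $p\ge1$, it follows that $p\alpha+G(p)\ge\alpha+G(1)$, as required.

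**Part 3.** We have
$$\prod_i\sigma_i^2=\Big(\prod_x\mu_x\Big)\det\big(E\operatorname{diag}(\nu)E^\top\big).$$
Every $\rho\times\rho$ minor formed from nonzero columns of $E$ is $\pm1$. By the Cauchy–Binet formula, the product is maximized by uniform weights on the rows and on the nonzero columns. Its maximum is $\frac1{27}\cdot\frac1{16}=\frac1{432}$ in the spectral case and $\frac14\cdot\frac13=\frac1{12}$ in the cut case. Thus the maximum of $\frac1\rho\sum_i\log\sigma_i$ is $-\alpha_1$, where $\alpha_1$ is the claimed threshold.

The AM–GM inequality gives $G(p)\ge\log\rho-p\alpha_1$. Since $G(0)=\log\rho$, we have $\varphi(\alpha)=\log\rho$ for $\alpha\ge\alpha_1$.

Conversely, let $p\to0$. A maximizer for $G(p)$ has $\sum_i\sigma_i^p\ge\rho-O(p)$. As $\sigma_i\le1$, all its singular values stay bounded away from zero. Taylor expansion then gives $G(p)\le\log\rho-p\alpha_1+O(p^2)$. If $\alpha<\alpha_1$, Lemma 6.1 with a small $p$ shows that $S(n,2^{-\alpha n})$ is exponentially smaller than $\rho^n$. ∎

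## 7 Agnostic Learning of Submodular Functions

Let $\mathcal C$ be the class of nonnegative hypernetwork-type functions with values in $[0,1]$. These are the functions $g\colon2^V\to[0,1]$ with $g(\emptyset)=g(V)=0$ whose multilinear polynomial has no positive coefficient of degree two or more. Each is the cut function of a directed hypergraph [FP01].

An agnostic learner receives independent samples $(X,y)$ from an unknown distribution on $2^V\times[0,1]$. With probability $1-\delta$, it must output a $[0,1]$-valued function whose expected absolute error exceeds the optimum over $\mathcal C$ by at most $\varepsilon$.

**Theorem 7.1.** *For $n\ge2$ and $\varepsilon,\delta$ below an absolute constant, the sample complexity of agnostically learning $\mathcal C$ is $\Theta((n+\log(1/\delta))/\varepsilon^2)$. The output can be a cut function with $\operatorname{poly}(n,1/\varepsilon)$ hyperarcs.*

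*Proof.* Represent $g\in\mathcal C$ by a hypergraph and discard the hyperarcs that are never cut. A uniformly random set cuts each remaining hyperarc with probability at least $1/4$. Since $g\le1$, the total weight is at most $4$. Thus $\mathcal C/4$ lies in the convex hull of at most $4^n$ Boolean functions, including zero.

By Massart's lemma, $\mathcal C$ has Rademacher complexity $O(\sqrt{n/m})$ on $m$ samples. The loss is bounded and $1$-Lipschitz, so empirical risk minimization has excess error $O(\sqrt{(n+\log(1/\delta))/m})$ with probability $1-\delta$ [SB14, Chapter 26]. Sparsifying the minimizer and dividing by $1+\varepsilon$ keeps its values in $[0,1]$ and changes them by at most $2\varepsilon$.

For the lower bound, fix $u\in V$. The functions $x_u(1-\prod_{v\in B}x_v)$ with $B\subseteq V\setminus\{u\}$ belong to $\mathcal C$. They shatter the $n-1$ sets $V\setminus\{v\}$ with $v\ne u$. Consider distributions on these sets with binary labels. The optimal predictor lies in $\mathcal C$, and rounding a hypothesis at $1/2$ at most doubles its excess error. Agnostic binary classification in VC dimension $n-1$ needs $\Omega((n+\log(1/\delta))/\varepsilon^2)$ samples [SB14, Theorem 6.8]. ∎

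## 8 Lower Bound on Sketching of Undirected Hypergraphs

An undirected hyperedge is cut by $X$ if it meets both $X$ and its complement. The rank is the largest size of a hyperedge.

**Theorem 8.1.** *Fix $K>0$ and let $n$ be sufficiently large. Let $r$ be even, $2\le r\le n$, and $n^{-K}\le\varepsilon\le2^{-7}$. Put $m=\min\{n/\varepsilon^2,M_r\}$. Every $\varepsilon$-cut sketch for unweighted undirected hypergraphs of rank at most $r$ needs $\Omega(m\log(2M_r/m))$ bits, with a constant depending only on $K$.*

Taking $K=0.49$, and replacing an odd $r$ by $r-1$, gives the bound stated in Section 1.2.

*Proof.* Use the construction of Section 4.1 without $W$. The hyperedges are the sets $\{a\}\cup T(j,y)$, the rank is $s+1$, and $q=NDd$. We check identity (2).

If $I\ne[s]$, no hyperedge is contained in $X_\tau$, so (2) is unchanged. If $I=[s]$, each hyperedge is uncut for exactly two vectors $\tau$, which are negatives of each other. When $s+1$ is even, these have the same product of coordinates. The right side of (2) is then doubled, which only improves the estimate. So Lemmas 4.1 and 4.2 hold whenever $s+1$ is even or $s\ge k+2$.

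Now choose the parameters as in Section 4.2. In the first case take $s=r-1$, so that $s+1$ is even. In the second case keep the same blocks, for which $s\ge k_0+2$. The same calculations give $q=\Omega(m\log(2M_r/m))$. ∎
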